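\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib,geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\def\E{\mathrm{E}}
\def\V{\mathrm{Cov}}
\def\MC{\mathcal{C}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\BB{\mathbb{B}}
\def\Sp{\mathbb{S}}
\def\fM{\mathfrak{M}}
\def\fD{\mathfrak{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cU{\mathcal{U}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ext}{Ext}

\title{\textbf{Asymptotic equality of general ridge estimators under stationary errors: a Grenander--Rosenblatt condition for many regressors and its failure in dimension four}}
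\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a linear regression on a finite subset of $\Z^d$ whose errors are real and stationary with a continuous positive spectral density.
We ask when, for every such density, the general ridge estimator that uses the error covariance is asymptotically equal to one that ignores it and has a modified penalty.
The number of regressors and the penalty matrix are arbitrary, subject to observations near the boundary having negligible leverage.
For $d\le3$, we prove that the equality holds if and only if the estimator is asymptotically a coordinatewise shrinkage along orthonormal regressors that each carry a single frequency.
This extends the theorem of Grenander and Rosenblatt on least squares with a fixed number of regressors.
For $d\ge4$, the condition is sufficient but not necessary, even for least squares with a number of regressors that diverges arbitrarily slowly.
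The proof also shows that any four almost commuting real symmetric contractions are close to commuting ones, uniformly in their size.
\\
\\
\textbf{Keywords}: Almost commuting matrices, Asymptotic efficiency, Regression spectrum, Ridge estimator, Stationary random field\\
\textbf{Mathematics Subject Classification}: 62J07, 62M10, 62M30, 15A27, 46L80
\end{abstract}

\section{Introduction}\label{sec:1}
Matrices and functions are real unless stated otherwise.
We write $\mathcal{S}^N(k)$ for the positive semidefinite $k\times k$ matrices, $\MC(A)$ for the column space of $A$, $\|A\|$ for its spectral norm, and $[A,B]=AB-BA$.
Most matrices below depend on an index $n$, which is usually suppressed, and $A\approx B$ means that $\|A-B\|\to0$ as $n\to\infty$.
Let $\mathbb{T}^d=(\R/2\pi\Z)^d$, and let $Y_d$ be obtained from $\mathbb{T}^d$ by identifying $\omega$ with $-\omega$.
Thus $C(Y_d)$ consists of the continuous even functions on $\mathbb{T}^d$.
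Its strictly positive members form the class $\cF$.
Fourier coefficients are $\hat f(s)=(2\pi)^{-d}\int f(\omega)e^{-\mathrm{i}s\cdot\omega}d\omega$.

Let $\Lambda=\Lambda_n$ be a finite subset of $\Z^d$. Suppose that $y=(y_t)_{t\in\Lambda}$ follows the model
\[
y=X\beta+\varepsilon,\quad \E[\varepsilon]=0,\quad \V(\varepsilon)=\sigma^2\Omega(f),\quad \Omega(f)=\bigl(\hat f(s-t)\bigr)_{s,t\in\Lambda},
\]
where $f\in\cF$ and $X=X_n$ has full column rank $k=k_n$.
We use the notation $\Omega(f)$ for all $f\in C(Y_d)$. The eigenvalues of this matrix lie between $\min f$ and $\max f$.
For a positive definite $\Phi$ and $K\in\mathcal{S}^N(k)$, the general ridge estimator and its hat matrix are given by
\[
\hat\beta(\Phi,K)=(X^\top\Phi^{-1}X+K)^{-1}X^\top\Phi^{-1}y,\qquad X\hat\beta(\Phi,K)=H(\Phi,K)y .
\]
A sequence of penalties $K_1\in\mathcal{S}^N(k)$ is given, and we put $H=H(I,K_1)$.

Exact equality between ordinary and generalized least squares was studied by \cite{A48}, \cite{Z67}, and \cite{K68}, among others.
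\cite{TK20} treated general ridge estimators, and \cite{MT25} showed that $\hat\beta(\Omega,K_1)=\hat\beta(I,K_2)$ for all $y$ precisely when $X=\Omega XG$ and $K_1=K_2G$ for some $G$.
Since $\Omega$ is rarely known, one wants equality throughout a family of covariances.
\cite{M26} obtained conditions of this kind for first-order spatial error models.

For the family of all stationary covariances, the standard result is asymptotic and is due to \cite{G54} and \cite{GR57}; see also \citet[Section 10.2]{A71}.
Let $d=1$, let $k$ be fixed, and assume Grenander's regularity conditions.
Then least squares is asymptotically efficient for every $f\in\cF$ if and only if, after a change of basis, each regressor has its spectrum at a single frequency.
Later work with fixed $k$ includes \cite{Y91} on long memory and \cite{SS00} on lattices.
Ridge estimators, however, are mainly used when $k$ is large. The limiting $k\times k$ regression spectrum on which this theory rests is then unavailable.

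We study the following asymptotic equality, with no restriction on $k$:
\begin{equation}\label{AE}
\mbox{for each } f\in\cF \mbox{ there are } K_2\in\mathcal{S}^N(k) \mbox{ with } H(\Omega(f),K_1)\approx H(I,K_2).
\end{equation}
Let $E_r$ be the coordinate projection onto the sites of $\Lambda$ within sup-distance $r$ of $\Z^d\setminus\Lambda$.
Our only regularity condition is
\begin{equation}\label{BC}
E_rH\approx0\quad\mbox{for every fixed } r .
\end{equation}
For $\Lambda=\{1,\dots,n\}$, it says that the leverages of the first and last $r$ observations tend to zero.

We say that the \emph{Grenander--Rosenblatt condition} holds if there are matrices $U=U_n$ with orthonormal columns in $\MC(X)$, frequencies $\omega_j=\omega_{nj}\in\mathbb{T}^d$, and constants $\kappa_j=\kappa_{nj}\ge0$, none of which depends on $f$, such that
\begin{equation}\label{GR}
\Omega(f)U\approx U\diag\bigl(f(\omega_j)\bigr)\ \ \mbox{for all } f\in\cF,\qquad
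H\approx U\diag\Bigl(\frac{1}{1+\kappa_j}\Bigr)U^\top .
\end{equation}
The coordinates of $U^\top y$ are then asymptotically uncorrelated for every $f$.
Moreover, as we shall see, taking the covariance into account amounts to multiplying the $j$th ridge constant by $f(\omega_j)$.

Our main result is that, under \eqref{BC}, \emph{the conditions \eqref{AE} and \eqref{GR} are equivalent for $d\le3$, and are not equivalent for any $d\ge4$} (Theorems~\ref{main} and~\ref{fail}).

The difficulty is to construct one basis that serves all $f$ when $k$ is unbounded. This is a problem about almost commuting matrices.
\cite{L97} proved that two almost commuting Hermitian contractions are close to commuting ones, uniformly in their size.
This is false for three \citep{D85}.
For real symmetric matrices, \cite{LS16} proved the result for pairs, which would suffice here for $d=1$, and \cite{BLR16} found obstructions for longer tuples.
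We prove it for three and four real symmetric matrices (Theorem~\ref{AC}). As far as we know, these cases were open.
The special role of dimension four is suggested by the classification of topological insulators \citep{Ki09,HL11}.
That classification allows auxiliary dimensions to be added, which we cannot do.

Section~\ref{sec:2} collects tools.
Section~\ref{sec:3} treats the asymptotic equality, using the matrix theorem that is proved independently in Section~\ref{sec:4}.
Section~\ref{sec:5} contains examples, including the counterexample for $d\ge4$.

\section{Preliminaries}\label{sec:2}
We first replace the matrices $\Omega(f)$ by commuting ones.

\begin{lem}\label{circ}
Assume \eqref{BC}.
There are finite sets $\Lambda'\supset\Lambda$ and unital homomorphisms $\rho=\rho_n$ from $C(Y_d)$ to symmetric matrices indexed by $\Lambda'$ with the following property.
If $J$ extends vectors from $\Lambda$ to $\Lambda'$ by zeros and $\bar H=JHJ^\top$, then for every $f\in C(Y_d)$,
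\[
J^\top\rho(f)J\approx\Omega(f),\qquad [\rho(f),\bar H]\approx J[\Omega(f),H]J^\top .
\]
\end{lem}

\begin{proof}
Take an integer $L>\mathrm{diam}\,\Lambda+n$ and embed $\Lambda$ in $\Lambda'=(\Z/L\Z)^d$.
Let $\rho(f)$ have eigenvalue $f(\omega)$ on the vector $(e^{\mathrm{i}t\cdot\omega})_t$ for $\omega\in(2\pi/L)\Z^d$.
It is real and symmetric because $f$ is even.
If $f$ is a trigonometric polynomial of degree at most $r\le n$ in each variable, then
\[
J^\top\rho(f)J=\Omega(f),\qquad (I-JJ^\top)\rho(f)J=(I-JJ^\top)\rho(f)JE_r .
\]
Hence $\rho(f)JH\approx J\Omega(f)H$, and both assertions follow for such $f$.
They extend to $C(Y_d)$ because $\rho$ and $\Omega$ are contractive.
\end{proof}

The rest of this section is needed only in Section~\ref{sec:4}.
All C$^*$-algebras are real, and homomorphisms between them preserve adjoints.

Fix a free ultrafilter $\cU$ on the positive integers and a sequence of matrix sizes.
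The \emph{matrix ultraproduct} $\fM$ is the C$^*$-algebra of bounded sequences of real matrices of these sizes, modulo the sequences whose norms tend to zero along $\cU$.
A self-adjoint element lifts to symmetric matrices of no larger norm.
By rounding eigenvalues, finitely many projections with sum $1$ lift to projection matrices with sum $I$.
A projection therefore has a \emph{rank} in the totally ordered group $\Z^{\mathbb{N}}/\cU$.
The rank classifies projections up to Murray--von Neumann equivalence, also in matrix algebras over $\fM$ and over its complexification.
If the rank of $q$ is at most that of $q'$, there is $v\in\fM$ with $v^*v=q$ and $vv^*\le q'$.

For a Hilbert module $\cE$, let $\mathbb{L}(\cE)$ and $\mathbb{K}(\cE)$ denote the adjointable and the compact operators.
We use four standard facts about $\sigma$-unital real C$^*$-algebras $\fD$ and $\fD_0$.
The first is from \cite{Ka80}.
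The next two are from \citet[Sections 4--7]{Ka81}, where real and complex scalars are treated together.
For the last, see \cite{S93} or \cite{B02}.
Our convention is $KO_j(\fD)=KO_0(C_0(\R^j)\otimes\fD)$ for $j\ge0$, extended with period eight, and $KU_j(\fD)$ is the $K$-theory of the complexification.

\begin{itemize}
\item[(K1)] If $\cE$ is a countably generated Hilbert $\fD$-module, then $\cE\oplus\ell^2(\fD)\cong\ell^2(\fD)$.
\item[(K2)] Let $A$ be separable and nuclear, and let $\cE$ be as in (K1).
A homomorphism $\tau:A\to\mathbb{L}(\cE)/\mathbb{K}(\cE)$ has a class in the group $\Ext(A,\fD)$.
If this class is zero, there is a homomorphism $\lambda_0:A\to\mathbb{L}(\ell^2(\fD))$ such that $\tau\oplus\lambda_0$ lifts to a homomorphism into $\mathbb{L}(\cE\oplus\ell^2(\fD))$.
A homomorphism $\theta:\fD_0\to\fD$ induces a map $\Ext(A,\fD_0)\to\Ext(A,\fD)$ by tensoring modules with $\fD$.
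This map is the Kasparov product with $[\theta]\in KK(\fD_0,\fD)$, so it vanishes if $[\theta]=0$.
\item[(K3)] $KK(C_0(\R^m),\fD)\cong KO_{-m}(\fD)$, naturally in $\fD$.
\item[(K4)] With $c$ denoting complexification, there is a natural exact sequence
\[
KO_j(\fD)\xrightarrow{c}KU_j(\fD)\to KO_{j-2}(\fD)\to KO_{j-1}(\fD)\xrightarrow{c}KU_{j-1}(\fD).
\]
\end{itemize}

\begin{lem}\label{KO}
Let $(q_j)$ be a countable family of projections in $\fM$, and let $\fD=\prod_jq_j\fM q_j$ be the algebra of bounded families.
Then $KK(C_0(\R^m),\fD)=0$ for $m=1,2,3$.
An element of $KK(C_0(\R^4),\fD)$ is zero if its image under every coordinate map $\fD\to\fM$ is zero.
\end{lem}

\begin{proof}
A unitary matrix is the exponential of a skew-Hermitian matrix of norm at most $\pi$.
This property passes to ultraproducts and products, so $KU_j(\fD)=0$ for odd $j$.
Projections over $\fD$ and over its complexification are classified by their families of ranks, and the same families occur in both cases.
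Hence $c:KO_0(\fD)\to KU_0(\fD)$ is bijective, and the coordinate maps are jointly injective on $KU_0(\fD)$.

Now apply (K4) with $j=1,0,-1$ in turn. This gives $KO_{-1}(\fD)=0$, $KO_{-2}(\fD)=0$, and $KO_{-3}(\fD)=0$.
With $j=-2$, it gives a natural isomorphism $KU_0(\fD)\cong KU_{-2}(\fD)\cong KO_{-4}(\fD)$.
The same holds for $\fM$, and (K3) yields the assertions.
\end{proof}

\section{Asymptotic equality between two general ridge estimators}\label{sec:3}
We begin with an elementary criterion that is valid in every dimension.
It also expresses \eqref{AE} through the $L^2$ difference matrix of \cite{TK20},
\[
d_1=\E\Bigl[\bigl(\hat\beta(I,K_2)-\hat\beta(\Omega(f),K_1)\bigr)\bigl(\hat\beta(I,K_2)-\hat\beta(\Omega(f),K_1)\bigr)^\top\Bigr].
\]

\begin{thm}\label{crit}
Let $d\ge1$ and assume \eqref{BC}. The following are equivalent.
\begin{itemize}
\item[(i)] The asymptotic equality \eqref{AE} holds.
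\item[(ii)] $[\Omega(g),H]\approx0$ for the functions $g(\omega)=\cos\omega^{(a)}$ and $g(\omega)=\cos(\omega^{(a)}+\omega^{(b)})$, $a<b$, where $\omega^{(1)},\dots,\omega^{(d)}$ are the coordinates of $\omega$.
\item[(iii)] $[\Omega(f),H]\approx0$ for all $f\in C(Y_d)$.
\item[(iv)] For each $f\in\cF$ there are $K_2\in\mathcal{S}^N(k)$ and $\epsilon_n\to0$ such that, for all $\beta$ and $\sigma^2$,
\[
d_1\le\epsilon_n(\sigma^2+\beta^\top K_1\beta)\bigl(X^\top\Omega(f)^{-1}X+K_1\bigr)^{-1}
\]
in the L\"owner order.
\end{itemize}
\end{thm}

\begin{proof}
For $f\in\cF$, write $\Omega=\Omega(f)$, $H_f=H(\Omega,K_1)$, and $F=H+\Omega(I-H)$.
Since
\[
X^\top\Omega^{-1}F=(X^\top\Omega^{-1}X+K_1)(X^\top X+K_1)^{-1}X^\top,
\]
we have
\begin{equation}\label{HF}
H_fF=H,\qquad F^\top(H_f-H_f^\top)F=F^\top H-HF=[\Omega,H].
\end{equation}
Suppose (i). The matrix $H(I,K_2)$ is symmetric and $F$ is bounded, so $[\Omega,H]\approx0$.
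Taking $f=2+g$ gives (ii).

By Lemma~\ref{circ}, the functions $f$ with $[\Omega(f),H]\approx0$ are those with $[\rho(f),\bar H]\approx0$.
They form a closed unital subalgebra of $C(Y_d)$.
The functions in (ii) determine all cosines of the coordinates and all products of two sines, so they separate the points of $Y_d$.
The Stone--Weierstrass theorem shows that (ii) implies (iii).

Conditions (i) and (iv) are invariant under linear reparametrization, so assume from now on that $X^\top X+K_1=I$.
Write $X=QC$ with $Q^\top Q=I$ and $C=(X^\top X)^{1/2}$.
Then $H^{1/2}=QCQ^\top$. Put
\begin{gather*}
S=K_1^{1/2}=(I-C^2)^{1/2},\qquad G=Q^\top\Omega Q,\qquad K_2=SGS,\\
A_1=X^\top\Omega^{-1}X+S^2,\qquad A_2=C^2+SGS .
\end{gather*}
The matrices $\Omega,G,A_1,A_2$ and their inverses are bounded.

Suppose (iii).
By polynomial approximation, $\Omega H^{1/2}\approx H^{1/2}\Omega$.
Multiplying by $Q$ on the right gives $\Omega X\approx XG$.
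Multiplying this by $Q^\top$ on the left gives $GC\approx CG$, and hence $GS\approx SG$.
It follows that $X^\top\Omega^{-1}\approx G^{-1}X^\top$ and $A_1\approx G^{-1}A_2$.
The difference of the two estimators is $Dy$, where
\[
D=A_2^{-1}X^\top-A_1^{-1}X^\top\Omega^{-1}\approx0,\qquad DX=ZS,\qquad Z=A_1^{-1}S-A_2^{-1}SG\approx0 .
\]
Since $d_1=\sigma^2D\Omega D^\top+ZS\beta\beta^\top SZ^\top$, we obtain (iv).

Finally, suppose that (iv) holds with some $K_2$, and let $Dy$ be the corresponding difference.
Taking $\beta=0$ gives $D\Omega D^\top\le\epsilon_nA_1^{-1}$. Thus $XD\approx0$, which is (i).
\end{proof}

\begin{rem}
The relations $X\approx\Omega XG^{-1}$ and $K_1\approx K_2G^{-1}$ in this proof are the asymptotic form of the condition of \cite{MT25}.
If $K_1=0$, the proof gives $K_2=0$, and $d_1$ is the difference of the covariance matrices of ordinary and generalized least squares.
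In that case \eqref{AE} means that, for each $f$, the efficiency of least squares tends to one uniformly over all linear functions of $\beta$.
\end{rem}

We can now prove the positive half of the main result.

\begin{thm}\label{main}
Assume \eqref{BC}.
If $d\le3$, then \eqref{AE} holds if and only if the Grenander--Rosenblatt condition \eqref{GR} holds.
For every $d$, the condition \eqref{GR} implies \eqref{AE} and
\begin{equation}\label{formula}
H(\Omega(f),K_1)\approx U\diag\Bigl(\frac{1}{1+\kappa_jf(\omega_j)}\Bigr)U^\top\quad\mbox{for all } f\in\cF .
\end{equation}
\end{thm}

\begin{proof}
Suppose \eqref{GR}, and put $h_j=1/(1+\kappa_j)$.
For $f\in\cF$, we have $\Omega(f)H\approx U\diag(f(\omega_j)h_j)U^\top$, and the right-hand side is symmetric.
Theorem~\ref{crit} gives \eqref{AE}.
The matrix $F$ in \eqref{HF} satisfies
\[
F\approx H+(I-H)^{1/2}\Omega(f)(I-H)^{1/2}\ge\min(1,\min f)\,I,
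\]
so it has a bounded inverse for large $n$.
Also $U^\top F\approx\diag\bigl(h_j+f(\omega_j)(1-h_j)\bigr)U^\top$.
Hence both sides of \eqref{formula}, when multiplied by $F$ on the right, are asymptotically equal to $H$. This proves \eqref{formula}.

Conversely, let $d\le3$ and suppose \eqref{AE}.
By Theorem~\ref{crit} and Lemma~\ref{circ}, $[\rho(f),\bar H]\approx0$ for all $f\in C(Y_d)$.
The functions in Theorem~\ref{crit}\,(ii) identify $Y_d$ with a compact semialgebraic set of dimension $d$, so $Y_d$ is homeomorphic to a finite simplicial complex of that dimension.
Theorem~\ref{AC}\,(ii) below provides orthogonal matrices $O$, frequencies $\omega_j$, numbers $h_j\in[0,1]$, and positive $\epsilon_n\to0$ with
\[
\rho(f)\approx O\diag(f(\omega_j))O^\top\ \ \mbox{for all } f,\qquad \|\bar H-O\diag(h_j)O^\top\|\le\epsilon_n^2 .
\]
Keep only the indices with $h_j>\epsilon_n$, and let $V$ consist of the corresponding columns of $O$.
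Then $\bar H\approx V\diag(h_j)V^\top$.
The matrix $\tilde U=HJ^\top V\diag(h_j^{-1})$ has its columns in $\MC(X)$ and satisfies $\|J\tilde U-V\|\le\epsilon_n$.
Hence $U=\tilde U(\tilde U^\top\tilde U)^{-1/2}$ is defined for large $n$, and $JU\approx V$. Therefore
\[
\Omega(f)U\approx J^\top\rho(f)V\approx U\diag(f(\omega_j)),\qquad H\approx U\diag(h_j)U^\top .
\]
This is \eqref{GR} with $\kappa_j=h_j^{-1}-1$.
\end{proof}

\begin{rem}\label{ols}
In general $U$ may have fewer than $k$ columns, because directions that are shrunk almost to zero play no role.
If $K_1=0$, then $H$ is a projection of rank $k$. In that case \eqref{GR} forces $U$ to be an orthonormal basis of $\MC(X)$ for large $n$, and one can take $\kappa_j=0$.
\end{rem}

\section{Almost commuting real symmetric matrices}\label{sec:4}
This section proves the following theorem.

\begin{thm}\label{AC}
(i) For every $\epsilon>0$ there is $\delta>0$ with the following property.
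If $A_1,\dots,A_4$ are real symmetric matrices of any common size with $\|A_a\|\le1$ and $\|[A_a,A_b]\|\le\delta$ for all $a,b$, then there are commuting real symmetric matrices $A_1',\dots,A_4'$ with $\|A_a-A_a'\|\le\epsilon$.\\
(ii) Let $Y'$ be a finite simplicial complex of dimension at most three.
Let $\rho_n$ be unital homomorphisms from $C(Y')$ to real symmetric matrices, and let $H_n$ be real symmetric with $0\le H_n\le I$ and $[\rho_n(f),H_n]\approx0$ for all $f\in C(Y')$.
Then there are real orthogonal matrices $O_n$, points $z_{nj}\in Y'$, and numbers $h_{nj}\in[0,1]$ such that
\[
\rho_n(f)\approx O_n\diag(f(z_{nj}))O_n^\top\ \ \mbox{for all } f\in C(Y'),\qquad H_n\approx O_n\diag(h_{nj})O_n^\top .
\]
\end{thm}

As in \cite{FR96}, we pass to an algebra of sequences and cut holes in the joint spectrum; see \cite{ES23} for the reach of such results over the complex numbers.
Lemma~\ref{hole} cuts a hole after adding a commuting summand, an absorption idea that appears in \cite{D85} and \cite{L97}.
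Proposition~\ref{skel} then finds this summand inside the given matrices.
It does so by cutting at the lightest of many small balls and taking the summand from the others.

Let $\BB$ be the open unit ball of $\R^m$ and $\Sp$ its boundary. Fix $s_0\in\Sp$, and put $b(x)=1-|x|$.
For $\gamma\in C(\Sp)$, define $\gamma^\sharp\in C(\bar\BB)$ by
\[
\gamma^\sharp(ts)=t\gamma(s)+(1-t)\gamma(s_0),\qquad 0\le t\le1,\ s\in\Sp .
\]
Let $\fD$ be a unital C$^*$-algebra and $\theta:C_0(\BB)\to\fD$ a homomorphism.
The closed right ideal $\cE=\overline{\theta(C_0(\BB))\fD}$ is a countably generated Hilbert $\fD$-module.
The formula $\tilde\theta(g)\theta(f)x=\theta(gf)x$ defines a unital homomorphism $\tilde\theta:C(\bar\BB)\to\mathbb{L}(\cE)$, which maps $C_0(\BB)$ into $\mathbb{K}(\cE)$.

\begin{lem}\label{hole}
Suppose that $[\theta]=0$ in $KK(C_0(\BB),\fD)$.
For every compact set $\cG\subset C(\Sp)$ and every $\delta>0$, there are points $s_1,\dots,s_L\in\Sp$ and a projection $e\in\mathbb{K}(\cE\oplus\fD^L)$ such that, with $T(\gamma)=\tilde\theta(\gamma^\sharp)\oplus\diag(\gamma(s_1),\dots,\gamma(s_L))$,
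\[
\|[T(\gamma),e]\|\le\delta\ \ \mbox{for } \gamma\in\cG,\qquad \|(1-e)(\tilde\theta(b)\oplus0)\|\le\delta .
\]
\end{lem}

\begin{proof}
Modulo $\mathbb{K}(\cE)$, the map $\gamma\mapsto\tilde\theta(\gamma^\sharp)$ is a homomorphism.
Since $\cE\cong C_0(\BB)\otimes_\theta\fD$, its class is the image under $\theta$ of the class of the extension
\[
0\to C_0(\BB)\to C(\bar\BB)\to C(\Sp)\to0 .
\]
By (K2), this image is zero. So there are homomorphisms $\lambda_0:C(\Sp)\to\mathbb{L}(\ell^2(\fD))$ and $\lambda_1:C(\Sp)\to\mathbb{L}(\cE\oplus\ell^2(\fD))$ such that
\begin{equation}\label{lift}
\bigl(\tilde\theta(\gamma^\sharp)\oplus\lambda_0(\gamma)\bigr)-\lambda_1(\gamma)\quad\mbox{is compact for every } \gamma .
\end{equation}
Adding $\gamma(s_0)(1-\lambda_i(1))$ to $\lambda_i(\gamma)$ makes both homomorphisms unital and preserves \eqref{lift}.

Let $\eta=\delta/20$.
Choose a finite partition of unity $(u_j)$ on $\Sp$ and points $z_j\in\Sp$ such that $|\gamma-\gamma(z_j)|\le\eta$ on the support of $u_j$ for all $\gamma\in\cG$.
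Let $\pi(\gamma)=\bigoplus_j\gamma(z_j)1$ act on $\bigoplus_j\ell^2(\fD)\cong\ell^2(\fD)$.
It is diagonal in the standard basis, and it is unitarily equivalent to its infinite multiple $\pi^\infty$.
Write $\sim_a$ for unitary equivalence up to a norm error at most $a$ on $\cG$.

For any unital homomorphism $\lambda:C(\Sp)\to\mathbb{L}(\ell^2(\fD))$, the column $V=(\lambda(u_j^{1/2}))_j$ is an adjointable isometry, and
\[
\|\pi(\gamma)V-V\lambda(\gamma)\|^2=\Bigl\|\lambda\Bigl(\sum_ju_j\,(\gamma(z_j)-\gamma)^2\Bigr)\Bigr\|\le\eta^2\qquad(\gamma\in\cG).
\]
Thus $\pi\sim_{2\eta}\lambda\oplus\lambda'$, where $\lambda'$ is the compression of $\pi$ to the range of $1-VV^*$.
Taking infinite multiples gives $\pi\sim_{2\eta}\lambda^\infty\oplus\lambda'^\infty$, and consequently $\lambda\oplus\pi\sim_{4\eta}\pi$.

Apply this to $\lambda_0$ and, using (K1), to $\lambda_1$.
By \eqref{lift}, there is a unitary $W:\ell^2(\fD)\to\cE\oplus\ell^2(\fD)$ with
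\[
\bigl\|\bigl(\tilde\theta(\gamma^\sharp)\oplus\pi(\gamma)\bigr)-W\pi(\gamma)W^*-x(\gamma)\bigr\|\le8\eta\qquad(\gamma\in\cG),
\]
where $x(\gamma)$ is compact and depends continuously on $\gamma$.
Let $P_N$ project $\ell^2(\fD)$ onto its first $N$ coordinates.
The projections $e_N=WP_NW^*$ commute with $W\pi(\gamma)W^*$ and form an approximate unit for the compact operators.
For large $N$, therefore, $e_N$ commutes with $\tilde\theta(\gamma^\sharp)\oplus\pi(\gamma)$ up to $17\eta$ for all $\gamma\in\cG$, and $\|(1-e_N)(\tilde\theta(b)\oplus0)\|\le\eta$.

Since $e_N$ is compact, $(1\oplus P_L)e_N(1\oplus P_L)\to e_N$ as $L\to\infty$.
For large $L$, functional calculus gives a projection $e\in\mathbb{K}(\cE\oplus\fD^L)$ within $\eta$ of $e_N$.
It has the required properties, with $s_1,\dots,s_L$ the points that define the first $L$ diagonal entries of $\pi$.
\end{proof}

For a continuous function $f$ on a simplicial complex, let $\osc f$ be its largest oscillation on a closed simplex.

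\begin{prop}\label{skel}
Let $Y$ be a finite simplicial complex of dimension $m\in\{1,2,3,4\}$, with $(m-1)$-skeleton $Y^-$.
If $m=4$, assume that every continuous map from $Y$ to the $4$-sphere is null-homotopic.
Then for every unital homomorphism $\phi:C(Y)\to\fM$ there is a unital homomorphism $\psi:C(Y^-)\to\fM$ such that
\begin{equation}\label{oscb}
\|\psi(f|_{Y^-})-\phi(f)\|\le2\osc f\quad\mbox{for all } f\in C(Y).
\end{equation}
\end{prop}

\begin{proof}
Fix a finite set $\cG_0\subset C(Y^-)$ and $\delta>0$.
Steps 1--4 construct a unital positive linear map that satisfies \eqref{oscb} and is multiplicative on $\cG_0$ up to $O(\delta)$.
The implied constants depend only on $Y$ and $\cG_0$.
Step 5 removes the error.

\emph{Step 1: one absorption for all balls.}
Identify each $m$-simplex $\Delta$ with a simplex in $\R^m$. Its interior is open in $Y$.
Let $\mathcal{B}$ be the countable family of open balls $B$ with rational centre and radius such that the closure of the concentric ball $2B$ lies in the interior of some $\Delta$.
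For each $B\in\mathcal{B}$ there is a projection $q_B\in\fM$ such that
\begin{equation}\label{qB}
q_B\phi(f)=\phi(f)\ \mbox{ if } f=0 \mbox{ off } B,\qquad q_B\phi(f)=0\ \mbox{ if } f=0\mbox{ on } 2B .
\end{equation}
Indeed, take $u\in C(Y)$ with $u=1$ on $B$ and $u=0$ off $2B$.
Lift $\phi(u)$ to symmetric matrices, and let $q_B$ be given by their spectral projections for $[1/2,\infty)$.
Then $q_B\le4\phi(u)^2$ and $1-q_B\le4\phi(1-u)^2$, which imply \eqref{qB}.
By truncating $f-c$, we also get, for $f\in C(Y)$ and $c\in\R$,
\begin{equation}\label{qosc}
\|\phi(f)q_B-cq_B\|\le\sup_{2B}|f-c| .
\end{equation}
In particular, $q_Bq_{B'}=0$ if $2B$ and $2B'$ have disjoint closures.

For $f\in C_0(\BB)$, let $f_B\in C(Y)$ be its copy on $B$ under translation and dilation, extended by zero.
Define
\[
\fD=\prod_{B\in\mathcal{B}}q_B\fM q_B,\qquad \theta:C_0(\BB)\to\fD,\quad\theta(f)=(\phi(f_B))_B .
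\]
If $m\le3$, then $[\theta]=0$ by Lemma~\ref{KO}.
If $m=4$, the homomorphism $f\mapsto f_B$ is induced by a map from $Y$ to the one-point compactification of $\BB$.
By assumption, this map is homotopic to the constant map at infinity.
Thus each coordinate of $\theta$ is null-homotopic as a homomorphism into $\fM$, and Lemma~\ref{KO} again gives $[\theta]=0$.

Fix a closed ball $\Delta_0$ in the interior of each $\Delta$.
For $a\in\Delta_0$ and $s\in\Sp$, let $r_a(s)$ be the point where the ray from $a$ in direction $s$ meets $\partial\Delta$.
The set
\[
\cG=\Bigl\{g\circ r_a:\ g\in\cG_0,\ a\in\bigcup_\Delta\Delta_0\Bigr\}
\]
is compact in $C(\Sp)$.
Let $L$, $s_1,\dots,s_L$, and $e$ be given by Lemma~\ref{hole} for $\theta$, $\cG$, and $\delta$.
Note that $L$ is fixed before any particular ball is chosen.

\emph{Step 2: choice of the holes.}
In each $\Delta_0$, choose $L+1$ distinct rational points.
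Around them take balls from $\mathcal{B}$ of a common radius $t_0$ whose doubles have disjoint closures.
Take $t_0$ so small that, for any two of these centres $a\ne a'$ in the same simplex and any $g\in\cG_0$, the function
$z\mapsto g\bigl(r_a((z-a)/|z-a|)\bigr)$
oscillates by at most $\delta$ on the doubled ball around $a'$.

Among the $L+1$ balls in $\Delta$, let $B_\Delta$ be one for which the rank of $q_B$ is least.
Denote its centre by $a_\Delta$ and its projection by $q_\Delta$.
Call the other balls $B_{\Delta1},\dots,B_{\Delta L}$.
By minimality, there are $v_{\Delta l}\in\fM$ with
\[
v_{\Delta l}^*v_{\Delta l}=q_\Delta,\qquad p_{\Delta l}:=v_{\Delta l}v_{\Delta l}^*\le q_{B_{\Delta l}}\qquad(l=1,\dots,L).
\]
The projections $q_\Delta$ and $p_{\Delta l}$ are mutually orthogonal. Put $p=\sum_{\Delta,l}p_{\Delta l}$.

The row $w_\Delta=(q_\Delta,v_{\Delta1},\dots,v_{\Delta L})$ satisfies $w_\Delta^*w_\Delta=\diag(q_\Delta,\dots,q_\Delta)$.
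Hence
\[
\iota_\Delta:M_{1+L}(\fD)\to\fM,\qquad\iota_\Delta(x)=w_\Delta\,x_{B_\Delta}\,w_\Delta^*
\]
is a homomorphism, where $x_B$ is the $B$-coordinate of $x$.
We identify $\mathbb{K}(\cE\oplus\fD^L)$ with the closed span in $M_{1+L}(\fD)$ of the products $\xi\zeta^*$ of columns $\xi,\zeta\in\cE\oplus\fD^L$.
The projections $e_\Delta=\iota_\Delta(e)$ are then defined and mutually orthogonal. Put $\bar e=\sum_\Delta e_\Delta$.

\emph{Step 3: an almost multiplicative map.}
For $g\in C(Y^-)$, put $g_\Delta=g\circ r_{a_\Delta}$, and extend $g$ to $\tilde g\in C(Y)$ by
\[
\tilde g(a_\Delta+ts)=g_\Delta^\sharp\bigl(\min(1,t/t_0)\,s\bigr),\qquad a_\Delta+ts\in\Delta,\ t\ge0,\ s\in\Sp .
\]
Define unital positive linear maps by
\begin{align*}
\Psi(g)&=(1-p)\phi(\tilde g)(1-p)+\sum_{\Delta,l}g_\Delta(s_l)p_{\Delta l},\\
\psi_\delta(g)&=(1-\bar e)\Psi(g)(1-\bar e)+\sum_\Delta g_\Delta(s_0)e_\Delta .
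\end{align*}
By \eqref{qB}, for $f\in C_0(\BB)$ we have
\[
\Psi(g)\phi(f_{B_\Delta})=\phi\bigl((g_\Delta^\sharp f)_{B_\Delta}\bigr),\qquad \Psi(g)v_{\Delta l}=g_\Delta(s_l)v_{\Delta l}.
\]
Applying these identities to the products $\xi\zeta^*$ shows that $\Psi(g)\iota_\Delta(x)=\iota_\Delta(T(g_\Delta)x)$ for all $x\in\mathbb{K}(\cE\oplus\fD^L)$.
Lemma~\ref{hole} now gives
\begin{equation}\label{two}
\|[\Psi(g),e_\Delta]\|\le\delta\ \ (g\in\cG_0),\qquad\|(1-e_\Delta)\phi(b_{B_\Delta})\|\le\delta .
\end{equation}

Let $g,g'\in\cG_0$.
By \eqref{qosc} and the choice of $t_0$, we have $(1-p)\phi(\tilde g)p=O(\delta)$.
For $\gamma,\gamma'\in C(\Sp)$,
\[
\bigl((\gamma\gamma')^\sharp-\gamma^\sharp\gamma'^\sharp\bigr)(ts)=(1-t)\,t\,\bigl(\gamma(s)-\gamma(s_0)\bigr)\bigl(\gamma'(s)-\gamma'(s_0)\bigr).
\]
Therefore $\widetilde{gg'}-\tilde g\,\tilde g'=\sum_\Delta b_{B_\Delta}u_\Delta$ for some $u_\Delta\in C(Y)$ with $\|u_\Delta\|\le4\|g\|\|g'\|$.
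Since $p\,\phi(b_{B_\Delta})=0$, we obtain
\[
\Psi(gg')-\Psi(g)\Psi(g')=\sum_\Delta\phi(b_{B_\Delta})\phi(u_\Delta)+O(\delta).
\]
Compressing by $1-\bar e$ and using \eqref{two} yields $\psi_\delta(gg')-\psi_\delta(g)\psi_\delta(g')=O(\delta)$.

\emph{Step 4: distance from $\phi$.}
Let $f\in C(Y)$ and $g=f|_{Y^-}$.
Choose $f'\in C(Y)$ that agrees with $f$ on $Y^-$, takes values in the interval $f(\Delta)$ on each $\Delta$, and equals a constant $c_\Delta$ on the $L+1$ doubled balls in $\Delta$.
On $\Delta$, the function $\tilde g$ also takes values in $f(\Delta)$.
Thus $\|f'-f\|$, $\|\tilde g-f'\|$, and $\|g_\Delta-c_\Delta\|$ are at most $\osc f$.
By \eqref{qosc}, $\phi(f')$ acts as the scalar $c_\Delta$ on $q_\Delta$ and on each $p_{\Delta l}$, hence also on $e_\Delta$. It follows that
\begin{align*}
\Psi(g)-\phi(f')&=(1-p)\phi(\tilde g-f')(1-p)+\sum_{\Delta,l}\bigl(g_\Delta(s_l)-c_\Delta\bigr)p_{\Delta l},\\
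\psi_\delta(g)-\phi(f')&=(1-\bar e)\bigl(\Psi(g)-\phi(f')\bigr)(1-\bar e)+\sum_\Delta\bigl(g_\Delta(s_0)-c_\Delta\bigr)e_\Delta .
\end{align*}
Both right-hand sides are block diagonal, so both have norm at most $\osc f$.
Hence $\psi_\delta$ satisfies \eqref{oscb}.

\emph{Step 5: a diagonal argument.}
Take a countable dense unital $\mathbb{Q}$-subalgebra of $C(Y)$, and fix a lift of $\phi(f)$ for each of its members.
Let $\mathcal{A}$ be its restriction to $Y^-$.
We seek self-adjoint elements $\psi(g)$, $g\in\mathcal{A}$, with $\|\psi(g)\|\le\|g\|$.
They must satisfy countably many norm conditions, expressing unitality, $\mathbb{Q}$-linearity, multiplicativity, and \eqref{oscb}.

For each $i$, Steps 1--4 give a family that satisfies the first $i$ conditions up to $1/(2i)$.
Lift it to symmetric matrices $\psi_{i,n}(g)$ of norm at most $\|g\|$.
The set $N_i$ of those $n\ge i$ for which these matrices satisfy the first $i$ conditions up to $1/i$ belongs to $\cU$.
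Let $i(n)$ be the largest $i$ with $n\in N_i$, or $1$ if there is none.
Then $i(n)\to\infty$ along $\cU$, so $\psi(g)=(\psi_{i(n),n}(g))_n$ satisfies all the conditions exactly.
Its continuous extension to $C(Y^-)$ is the required homomorphism.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{AC}]
Let $Y=Y'\times[0,1]$ with $\dim Y'\le3$.
Since $Y$ is homotopy equivalent to $Y'$, every map from $Y$ to the $4$-sphere is null-homotopic.
Take any triangulation of $Y$ and any unital homomorphism $\phi:C(Y)\to\fM$.
At most four applications of Proposition~\ref{skel} lead to the vertex set.
They give projections $p_v$ with sum $1$, indexed by the vertices, such that
\begin{equation}\label{fs}
\Bigl\|\phi(f)-\sum_vf(v)p_v\Bigr\|\le8\osc f\quad\mbox{for all } f\in C(Y).
\end{equation}
For each $f$, the right-hand side tends to zero as the triangulation is refined.
The $p_v$ lift to real projection matrices with sum $I$, and these are simultaneously diagonalizable.

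If (i) fails for some $\epsilon$, take a counterexample for each $\delta=1/n$.
These define four commuting self-adjoint contractions in an ultraproduct, and hence a unital homomorphism from $C([-1,1]^4)$.
Applying \eqref{fs} to the coordinate functions and lifting gives a contradiction.

For (ii), let $(f_i)$ be dense in the unit ball of $C(Y')$.
Let $\alpha_n$ be the infimum, over orthogonal $O$, points $z_j\in Y'$, and $h_j\in[0,1]$, of
\[
\|H_n-O\diag(h_j)O^\top\|+\sum_i2^{-i}\|\rho_n(f_i)-O\diag(f_i(z_j))O^\top\| .
\]
For any free ultrafilter, $(\rho_n)$ and $(H_n)$ define a unital homomorphism from $C(Y'\times[0,1])$ to the ultraproduct.
By \eqref{fs}, $\alpha_n\to0$ along that ultrafilter.
Since the ultrafilter is arbitrary, $\alpha_n\to0$, which proves (ii).
\end{proof}

\section{Examples}\label{sec:5}
We give two examples of the asymptotic equality and then the counterexample.
For $s\in\Z^d$, let $S_s$ be the shift $(S_sx)_t=x_{t+s}$ on $\R^\Lambda$, with $x$ taken to be zero outside $\Lambda$.
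For smooth even $f$, we have $\Omega(f)=\sum_s\hat f(s)S_s$.

\begin{exam}[one frequency]
Let the columns of $X$ be the indicators of any number of disjoint cubes in $\Lambda$ whose least side length tends to infinity, and let $K_1$ be arbitrary.
Let $U$ be an orthonormal basis of $\MC(X)$ that diagonalizes $H$.
Only a vanishing fraction of each cube lies near its boundary, so \eqref{BC} holds and $S_sU\approx U$ for each $s$.
Thus \eqref{GR} holds with all $\omega_j=0$, and \eqref{formula} shows that one can take $K_2=f(0)K_1$.
\end{exam}

\begin{exam}[almost as many regressors as observations]
Let $\Lambda=\{1,\dots,n\}^d$ and $K_1=I$, and let $X$ be a full rank factor of
\[
XX^\top=\sum_{i=1}^mD_i\Omega(g_i)D_i,\qquad D_i=\diag\bigl(a_i(t/n)\bigr)_{t\in\Lambda}.
\]
Here $m$ is fixed, $g_i\in\cF$, and the $a_i$ are continuous on $[0,1]^d$, positive inside, and zero on the boundary.
This is the ridge estimator for a locally stationary signal, and $k=(n-1)^d$.
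Approximation by trigonometric polynomials gives $[D_i,\Omega(f)]\approx0$ and $D_i\Omega(f)\Omega(g)\approx D_i\Omega(fg)$ for all $f,g\in C(Y_d)$.
Hence $XX^\top$, and with it $H=XX^\top(I+XX^\top)^{-1}$, asymptotically commutes with every $\Omega(f)$.
Also $E_rD_i\approx0$, so \eqref{BC} holds.
Theorem~\ref{crit} gives \eqref{AE}, and for $d\le3$ Theorem~\ref{main} gives \eqref{GR}.
\end{exam}

The counterexample is built from the unitary matrices of \cite{V83}, and the eigenvalue count in its proof is a form of the index of \cite{Lo88}.

\begin{thm}\label{fail}
Let $d\ge4$ and $K_1=0$.
Suppose that the sets $\Lambda_n$ contain cubes whose side lengths tend to infinity, and let $\bar k_n\to\infty$.
For large $n$ there are designs with $X^\top X=I$ and $k\le\bar k_n$ that satisfy \eqref{BC} and \eqref{AE} and have the following property.
No sequence of orthogonal matrices $O$ makes $O^\top X^\top\Omega(f)XO$ asymptotically equal to a diagonal matrix for every $f\in\cF$.
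In particular, \eqref{GR} fails.
\end{thm}

\begin{proof}
\emph{The design.}
Let $\ell=\ell_n\to\infty$, $N=\ell^2$, and $k=2N^2$.
Let $A=\diag(e^{2\pi\mathrm{i}j/N})_{j=1}^N$, and let $B$ be the cyclic permutation matrix with $AB=e^{2\pi\mathrm{i}/N}BA$.
For $p\in\Z^2$, put $W(p)=e^{-\pi\mathrm{i}p_1p_2/N}A^{p_1}B^{p_2}$. Then
\begin{equation}\label{weyl}
W(p)W(q)=e^{\pi\mathrm{i}(p_1q_2-p_2q_1)/N}W(p+q),\qquad W(p)^*=W(-p).
\end{equation}
The \emph{real form} of a complex matrix $M$ is
$\left(\begin{smallmatrix}\mathrm{Re}\,M&-\mathrm{Im}\,M\\ \mathrm{Im}\,M&\mathrm{Re}\,M\end{smallmatrix}\right)$.
A unitary matrix that does not depend on $M$ conjugates it to $M\oplus\overline M$.
For $t\in\Z^d$, let $R(t)$ be the real form of $W(t_1,t_2)\otimes W(t_3,t_4)$, which is a $k\times k$ orthogonal matrix.

Let $\ell$ grow so slowly that $k\le\bar k_n$ and $\Lambda$ contains $k$ disjoint cubes $a_i+\{-\ell,\dots,2\ell-1\}^d$.
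Put $Q=\{0,\dots,\ell-1\}^d$.
For $t\in Q$, let the row of $X$ at the site $a_i+t$ be $\ell^{-d/2}$ times the $i$th row of $R(t)$. Let all other rows be zero.
Then $X^\top X=I$, and \eqref{BC} holds.
For fixed $s$ and large $n$, \eqref{weyl} gives
\begin{align*}
\|S_sX-XR(s)\|^2&\le\ell^{-d}\sum_t\|1_Q(t+s)R(t+s)-1_Q(t)R(t)R(s)\|^2\\
&=O(\ell^{-1})+O(\ell^2/N^2).
\end{align*}
Hence, for smooth even $f$,
\begin{equation}\label{Rf}
\Omega(f)X\approx XR_f,\qquad R_f=\sum_s\hat f(s)R(s)=R_f^\top .
\end{equation}
Thus $\Omega(f)H\approx XR_fX^\top$ is asymptotically symmetric, and Theorem~\ref{crit} gives \eqref{AE}.

\emph{An eigenvalue count.}
For a smooth real function $g$ on $\mathbb{T}^2$, put $W_g=\sum_p\hat g(p)W(p)$, which is Hermitian.
Write $\{g,g'\}=\partial_1g\,\partial_2g'-\partial_2g\,\partial_1g'$.
From \eqref{weyl}, and since $\tr W(p)=0$ unless $p\in N\Z^2$, we have
\[
W_gW_{g'}=W_{gg'}+O(N^{-1}),\quad [W_g,W_{g'}]=-\frac{2\pi\mathrm{i}}{N}W_{\{g,g'\}}+O(N^{-3}),\quad \frac{\tr W_g}{N}\to\hat g(0).
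\]
The Weierstrass function of the lattice $2\pi(\Z+\mathrm{i}\Z)$ gives a smooth even map $\nu=(\nu_1,\nu_2,\nu_3)$ of degree two from $\mathbb{T}^2$ to the unit sphere of $\R^3$.
In particular, $\int\nu_1\{\nu_2,\nu_3\}=8\pi/3$.
Let $\tau_1,\tau_2,\tau_3$ be the Pauli matrices, and put
\[
\Gamma=\sum_{a=1}^3\tau_a\otimes W_{\nu_a},\qquad\Gamma'=\sum_{a=1}^3\tau_a\otimes\overline{W_{\nu_a}} .
\]
Then $\Gamma^2=I+O(N^{-1})$, so each eigenvalue $x$ of $\Gamma$ satisfies $(3x-x^3)/2=\mathrm{sign}(x)+O(N^{-2})$.
Moreover, $\tr\Gamma=0$ and
\[
\tr\Gamma^3=6\mathrm{i}\tr\bigl(W_{\nu_1}[W_{\nu_2},W_{\nu_3}]\bigr)\to\frac{3}{\pi}\int\nu_1\{\nu_2,\nu_3\}=8 .
\]
For large $n$, the signature of $\Gamma$ is therefore $-4$.
So $P=(I+\Gamma)/2$ has $N-2$ eigenvalues near $1$, and its other eigenvalues are near $0$.
Since $\tau_2\overline{\tau_a}\tau_2=-\tau_a$, the matrix $\Gamma'$ has the same eigenvalues as $-\Gamma$.
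Thus $P'=(I+\Gamma')/2$ has $N+2$ eigenvalues near $1$, and its other eigenvalues are near $0$.

Put $\nu_0=1$, $\tau_0=I_2$, and $f_{ab}(\omega)=\nu_a(\omega^{(1)},\omega^{(2)})\,\nu_b(\omega^{(3)},\omega^{(4)})$.
The Fourier coefficients of each $\nu_a$ are real, so $R_{f_{ab}}$ is the real form of $W_{\nu_a}\otimes W_{\nu_b}$.
Hence the Hermitian matrix
\[
\Pi=\frac14\sum_{a,b=0}^3\tau_a\otimes\tau_b\otimes R_{f_{ab}}
\]
is unitarily equivalent to $(P\otimes P)\oplus(P'\otimes P')$.
All its eigenvalues are within $o(1)$ of $\{0,1\}$, and the number of them near $1$ is
\[
(N-2)^2+(N+2)^2=k+8 .
\]

\emph{The contradiction.}
Suppose that orthogonal matrices $O$ as in the statement exist.
By linearity and \eqref{Rf}, each $O^\top R_{f_{ab}}O$ is asymptotically equal to its diagonal part.
Up to unitary equivalence, $\Pi$ is then within $o(1)$ of a direct sum of $k$ Hermitian $4\times4$ blocks.
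Each block has trace $1$, because $R_{f_{00}}=I$ and the Pauli matrices have trace zero.
By Weyl's inequality, its eigenvalues are within $o(1)$ of $\{0,1\}$, so exactly one of them is near $1$.
Thus $\Pi$ has exactly $k$ eigenvalues near $1$, a contradiction.
The last assertion of the theorem follows from Remark~\ref{ols}.
\end{proof}

\begin{rem}
The same example shows that four cannot be replaced by five in Theorem~\ref{AC}\,(i); compare \cite{BLR16}.
The map $(x,z)\mapsto((2+z_1)x,z_2,z_3)$ embeds the product of two unit $2$-spheres in $\R^5$.
Composing it with $\nu\times\nu$ gives five even functions $g_i$, and every $f_{ab}$ is a uniform limit of polynomials in them.
By \eqref{weyl} and \eqref{Rf}, the contractive map $f\mapsto X^\top\Omega(f)X$ is asymptotically multiplicative.
So the five matrices $X^\top\Omega(g_i)X$ commute asymptotically.
If they were asymptotically equal to commuting symmetric matrices, all $R_{f_{ab}}$ would be asymptotically diagonal in one basis, which we have excluded.
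\end{rem}

\section{Concluding remarks}\label{sec:6}
For continuous positive spectral densities and negligible boundary leverage, the asymptotic equality of two general ridge estimators is decided by $d(d+1)/2$ commutators.
Up to dimension three, it always comes from a basis of regressors with single frequencies, whatever the number of regressors and the penalty.
From dimension four on, least squares can be asymptotically efficient for every such density although no such basis exists.

The proof of Theorem~\ref{AC} gives neither a rate of approximation nor an algorithm for the basis, and we leave both open.
Long memory errors are also not covered, because their covariance matrices are not uniformly bounded.

\end{document}
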